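\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{How Many Initializations Does MAML Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collins, Mokhtari and Shakkottai explain the advantage of Model-Agnostic Meta-Learning (MAML) over non-adaptive learning (NAL) in linear regression by a single move of the initialization, from the easy tasks to the hard ones. In their model, two initializations suffice for one of them to be near-optimal after any number of adaptation steps. We determine how far this picture extends. For $T$ tasks in dimension $d$, and a fixed step size and spectral range, the worst-case number of initializations needed to stay within a constant factor of the optimal risk at every budget of at most $K$ gradient steps is $\Theta(\min\{\sqrt K,T\})$ for isotropic covariances and $\Theta(\min\{K,\sqrt{dK},Td^2\})$ in general. Our bounds are also tight in the step size, the spectral range and any approximation factor of at least two. In particular, two equally likely, equally hard and almost isotropic tasks can require $\Omega(d^2)$ initializations, however large the permitted factor. We also show that the gain of MAML over NAL can vanish and reappear $\Theta(Td)$ times as the budget grows, and no more.
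\end{abstract}

\section{Introduction}

A pre-trained model is usually fine-tuned by someone other than its trainer, for a number of steps that the trainer does not know. We call this number the \emph{adaptation budget}. MAML \citep{finn17} optimizes an initialization for one budget, and ordinary joint training, or NAL, does so for the budget zero. Both kinds of initialization are routinely used at other budgets.

\citet{collins} gave a geometric account of the difference between the two methods. In a mixture of hard and easy regression tasks with isotropic data, NAL initializes near the easy tasks and one-step MAML initializes near the hard tasks. The ratio of their excess risks is roughly $1+R^2/r_H$, where $R$ measures the distance between the two groups and $r_H$ the spread of the hard group. Their analysis concerns one step, but in their model it carries over to every budget (Section~\ref{sec:two}). Further steps only continue the same move, the gain only increases, and one of the two group centers is always within a factor two of optimal.

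In this work, we ask how much of this simplicity survives in other task environments. We count the initializations needed so that each budget $k\le K$ is served, up to a factor $C$, by at least one of them. The initializations may be arbitrary points chosen with full knowledge of the environment, so a lower bound applies to every training method. Our main observations are the following (informal, with the step size, spectral range and $C$ fixed).
\begin{enumerate}
\item[I.] \emph{Many hardness levels.} Isotropic tasks need $\Theta(\min\{\sqrt K,T\})$ initializations in the worst case. Training at budgets $1,2,4,\dots$ is therefore insufficient, even in one dimension.
\item[II.] \emph{Many directions.} General tasks need $\Theta(\min\{K,\sqrt{dK},Td^2\})$ initializations. The lower bound requires no hardness discrepancy among the tasks.
\item[III.] \emph{A gain that comes and goes.} MAML can alternate $\Theta(Td)$ times between an arbitrarily large gain over NAL and an arbitrarily small one.
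\end{enumerate}

\noindent\textbf{Summary -- What remains of task hardness.} In every environment, a larger budget shifts influence from easy eigendirections to hard ones. This gives the upper bounds. However, the shift can take place in about $Td^2$ separate exchanges, and each exchange can make all previous initializations useless.

\subsection{Related work}

The closest work is that of \citet{collins}, whose regression model and notion of hardness we adopt. The one-step MAML solution for quadratic tasks was also studied by \citet{finn19}, \citet{fallah} and \citet{gao}. \citet{charles} derived the multi-step objective that we use. They bounded the Euclidean distance between its minimizer and the NAL solution through the extreme eigenvalues of the reweighting matrices. A comparison in that spirit gives only the term linear in $K$ in observation II. \citet{bernacchia} studied a mismatch between training and test step sizes. \citet{wu} and \citet{shin} documented the harm of meta-training with short inner loops, and \citet{antoniou} trained one initialization on the losses at several budgets. To our knowledge, no earlier work gives a growing lower bound on the number of initializations, or an upper bound that is sublinear in $K$.

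Our count is an instance of the complexity of an approximate solution path, studied for regularization paths by \citet{giesen} and \citet{mairal}. Several of our tools are classical. Proposition~\ref{prop:angle} applies the formula for the norm of an oblique projection \citep{szyld}. Our projectors follow a double-bracket flow, whose sorting behavior goes back to \citet{brockett}. The length bound in Proposition~\ref{prop:length} is a continuous counterpart of counting basis exchanges in parametric matroid optimization \citep{eppstein}, a subject that also suggested the rapidly varying weights in Lemma~\ref{lem:base}. Lemma~\ref{lem:embed} uses the dilation of a contraction due to \citet{halmos}.

\section{Problem Setup: Training for an Unknown Budget}

Fix $T\ge2$, $d\ge1$ and $0<\beta<L<1/\alpha$, where $\alpha$ is the adaptation step size. An \emph{environment} $p$ consists of at most $T$ linear regression tasks. Task $i$ has probability $p_i>0$, solution $w_i^\ast\in\R^d$, and data covariance $\beta I\preceq\Sigma_i\preceq LI$. Its excess loss is $\frac12(w-w_i^\ast)^\top\Sigma_i(w-w_i^\ast)$. We exclude the trivial case in which all $w_i^\ast$ coincide. An environment is \emph{isotropic} if $\Sigma_i=\rho_iI$ for all $i$. As in \citet{collins}, a task is harder when $\lambda_{\min}(\Sigma_i)$ is smaller.

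After $k$ exact gradient steps from $w$, the excess risk is
\begin{equation}\label{eq:risk}
\E_k(w)=\tfrac12\sum_ip_i\,(w-w_i^\ast)^\top\Sigma_i(I-\alpha\Sigma_i)^{2k}(w-w_i^\ast).
\end{equation}

\noindent\textbf{NAL and MAML.} Let $w_k$ be the minimizer of $\E_k$ and $\E_k^\ast>0$ its minimum. Then $w_0$ is the population NAL solution and $w_k$ is the population solution of $k$-step MAML. The \emph{gain} at budget $k$ is $G_k=\E_k(w_0)/\E_k^\ast$.

\smallskip
\noindent\textbf{Covering the budgets.} A point $w$ is \emph{$C$-good} at $k$ if $\E_k(w)\le C\E_k^\ast$. For $K\ge1$ and $C>1$, let $N_C(p,K)$ be the smallest size of a subset of $\R^d$ that contains a $C$-good point for each $k\in\{0,\dots,K\}$. The parameters $\alpha,\beta,L,C$ enter our main bounds only through the \emph{effective horizon}
\[
H=\frac{K\ell}{\log C},\qquad\text{where}\quad \ell=\log\frac{1-\alpha\beta}{1-\alpha L}.
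\]
We write $\asymp$ for equality up to absolute constant factors, and $\|\cdot\|$ for the Euclidean or spectral norm. All our quantities are unchanged when the $w_i^\ast$ are scaled together, so every example can be placed in the unit ball.

\section{Multi-Task Linear Regression at Every Budget}\label{sec:main}

\subsection{Hard and easy tasks}\label{sec:two}

We start with the mixture of \citet[Section 3.2]{collins}, reading the sum in (\ref{eq:risk}) as an expectation. Half of the tasks have covariance $\rho_HI$ and solutions drawn from $\mathcal N(c_H,r_HI)$. The others have covariance $\rho_EI$, where $\rho_E>\rho_H$, and solutions drawn from $\mathcal N(c_E,r_EI)$. Let $\|c_H-c_E\|^2=dR^2$. Up to a factor depending only on $k$, the risk is
\[
\pi_k\big(\|w-c_H\|^2+dr_H\big)+(1-\pi_k)\big(\|w-c_E\|^2+dr_E\big),
\qquad
\frac{\pi_k}{1-\pi_k}=\frac{\rho_H(1-\alpha\rho_H)^{2k}}{\rho_E(1-\alpha\rho_E)^{2k}}.
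\]
Its minimum is at least $\pi_k(1-\pi_k)dR^2$, and the center of the heavier group exceeds the minimum by $\min\{\pi_k,1-\pi_k\}^2dR^2$. So one of $c_H,c_E$ is $2$-good at every budget. Moreover,
\[
G_k=1+\frac{(\pi_k-\pi_0)^2R^2}{\pi_k(1-\pi_k)R^2+\pi_kr_H+(1-\pi_k)r_E}.
\]
This is convex in $\pi_k$ and smallest at $\pi_0$. Hence it increases with $k$, toward $1+(1-\pi_0)^2R^2/r_H$.

\subsection{Hard and easy directions}

In a general environment, hardness is a property of eigendirections. Each eigenvalue $\lambda$ of each $\Sigma_i$, with unit eigenvector $v$, gives a row $\sqrt{p_i\lambda/2}\,v^\top$ of a matrix $A$, an entry $\sqrt{p_i\lambda/2}\,v^\top w_i^\ast$ of a vector $b$, and a \emph{rate} $\theta=\log(1-\alpha\lambda)$. Order the $n\le Td$ rows from easy to hard, so that $\theta_1\le\dots\le\theta_n$, and let $\Theta=\operatorname{diag}(\theta)$. Then $\theta_n-\theta_1\le\ell$ and
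\begin{equation}\label{eq:ls}
\E_t(w)=\|e^{t\Theta}(Aw-b)\|^2 .
\end{equation}
This formula defines $\E_t$, $w_t$ and $G_t$ for all real $t$. Let $V_t$ be the range of $e^{t\Theta}A$, and let $P_t$ be the orthogonal projector onto it. These do not depend on the task solutions, and they determine the worst-case cost of training for the wrong budget.

\begin{proposition}\label{prop:angle}
Let $s,t\in\R$ and let $\varphi$ be the largest principal angle between $V_{t-s}$ and $V_{t+s}$. The maximum of $\E_{t+s}(w_t)/\E_{t+s}^\ast$ over the task solutions is $1/\cos^2\varphi$.
\end{proposition}

For $t=0$, this says that some placement of the tasks gives a large gain at budget $k$ exactly when $V_{-k}$ and $V_k$ have a principal angle close to $\pi/2$. We next bound how much $V_t$ can rotate in total. Recall that the diagonal entry $(P_t)_{ii}$ is the leverage of row $i$ in (\ref{eq:ls}).

\begin{proposition}\label{prop:length}
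Let $A$ be any $n\times r$ matrix of rank $r$, let $\theta_1\le\dots\le\theta_n$, and define $P_t$ as above. For each $j$, the total leverage $\sum_{i\ge j}(P_t)_{ii}$ is nondecreasing in $t$. Furthermore,
\[
\int_{-\infty}^{\infty}\|P_t'\|\,dt\le\frac\pi2\,r(n-r).
\]
\end{proposition}

The first claim is a form of the principle that MAML favors hard tasks, and it holds in every environment. The second does not involve the entries of $A$ or the rates.

\subsection{The number of initializations}

\begin{theorem}\label{thm:iso}
For $C\ge2$, the maximum over isotropic environments satisfies
\[
\max_pN_C(p,K)\asymp1+\min\{K,\ \sqrt H,\ T\}.
\]
\end{theorem}

\begin{theorem}\label{thm:gen}
For $C\ge2$, the maximum over all environments satisfies
\[
\max_pN_C(p,K)\asymp1+\min\{K,\ H,\ \sqrt{dH},\ Td^2\}.
\]
For $d\ge6$, the lower bound holds with equally likely tasks whose covariances share the largest eigenvalue $L$ and share a smallest eigenvalue of at least $L/2$.
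\end{theorem}

In both theorems, the upper bound is achieved by ordinary MAML solutions $w_k$ at suitable integer budgets. Thus no other training objective improves the worst-case count by more than a constant factor. The proof also gives, for every $C>1$ and every $K$,
\begin{equation}\label{eq:explicit}
N_C(p,K)\le2+\pi(T-1)\sqrt{\frac C{C-1}}\times
\begin{cases}1&\text{for isotropic covariances,}\\ d&\text{for commuting covariances,}\\ d^2&\text{in general.}\end{cases}
\end{equation}
The factor $d^2$ is therefore caused by misaligned eigenvectors. It already appears for two tasks whose covariances are almost equal.

\begin{corollary}\label{cor}
Let $d\ge6$, $C\ge2$ and $0<\eta<1$. There are two equally likely tasks with $(1-\eta)LI\preceq\Sigma_i\preceq LI$ and the same extreme eigenvalues, and $\lfloor(d-1)/5\rfloor^2$ budgets, such that no initialization is $C$-good at two of these budgets. In particular, $G_k>C$ at all but at most one of them.
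\end{corollary}

\noindent\textbf{Interpretation: the picture depends on isotropy.} For isotropic tasks, the count is at most proportional to the number of tasks. For general covariances and $H\asymp K$, there are three regimes. While $K\lesssim d$, a constant fraction of all budgets may need their own initializations. The count then grows as $\sqrt{dK}$, and it saturates at $Td^2$ when $K\asymp T^2d^3$.

\begin{remark}
Suppose that each step instead uses a fresh batch of $m$ Gaussian samples. At each budget, the risk is then a quadratic whose coefficients tend to those of (\ref{eq:risk}) as $m\to\infty$. Our lower bounds exhibit finitely many budgets whose $C$-good sets are disjoint compact ellipsoids. They therefore persist for all sufficiently large $m$.
\end{remark}

\section{The Gain over NAL}

The gain was monotone in Section~\ref{sec:two}. We measure its departure from monotonicity by the total variation of $1/G_k\in(0,1]$.

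\begin{theorem}\label{thm:gain}
Every environment satisfies
\[
\sum_{k\ge0}\left|\frac1{G_{k+1}}-\frac1{G_k}\right|\le22\,Td .
\]
Conversely, let $N=\lfloor T/2\rfloor d$ and $\delta>0$. There is an environment with diagonal covariances, and budgets $k_1<\dots<k_N$, such that $G_{k_\nu}\ge1/\delta$ for odd $\nu$ and $G_{k_\nu}\le1+\delta$ for even $\nu$.
\end{theorem}

\noindent\textbf{Interpretation: whether MAML helps depends on the budget.} Finding no gain at two budgets says nothing about the budgets between them, even for two tasks. On the other hand, the gain can pass from below $2$ to above $4$ only $O(Td)$ times. This is smaller by a factor $d$ than the worst-case number of initializations, so a direct use of Proposition~\ref{prop:length} does not give it.

\section{Discussion}

We have determined, up to absolute constants, how far MAML in linear regression can depart from a single move toward the hard tasks. These are worst-case results about risk ratios, and we have not optimized the constants. The examples also involve very small risks. This is unavoidable: if no point is $C$-good at both $k<k'$, then $C\E_{k'}^\ast<\E_{k'}(w_k)\le\E_k^\ast$. Finally, our upper bounds assume exact adaptation gradients. We leave open the corresponding bounds for anisotropic tasks at a fixed batch size.

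\appendix

\section{Proofs for Section \ref{sec:main}}

We use standard facts about principal angles \citep{golub}. Let $U,\tilde U$ be orthonormal bases of two subspaces of equal dimension, with projectors $P,\tilde P$. The cosines of the principal angles are the singular values of $U^\top\tilde U$. The largest angle $\varphi$ satisfies $\sin\varphi=\|P-\tilde P\|=\|\tilde P(I-P)\|$.

Let $Q_t=A^\top e^{2t\Theta}A$. An orthonormal basis of $V_t$ is $e^{t\Theta}AQ_t^{-1/2}$. So the cosines for $V_{t-s}$ and $V_{t+s}$ are the singular values of
\begin{equation}\label{eq:cos}
Q_{t-s}^{-1/2}\,Q_t\,Q_{t+s}^{-1/2},
\end{equation}
and they lie in $(0,1]$.

\subsection{Proof of Proposition \ref{prop:angle}}

Put $x=e^{(t+s)\Theta}(Aw_t-b)$. The normal equation $A^\top e^{2t\Theta}(Aw_t-b)=0$ says that $x\perp V_{t-s}$. Hence $\|P_{t+s}x\|\le\|x\|\sin\varphi$. The upper bound follows from
\[
\E_{t+s}(w_t)=\|x\|^2,\qquad \E_{t+s}^\ast=\|x\|^2-\|P_{t+s}x\|^2 .
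\]
For equality, take a unit vector $x\perp V_{t-s}$ with $\|P_{t+s}x\|=\sin\varphi$, and set $b=-e^{-(t+s)\Theta}x$. Then $w_t=0$. Every vector $b$ arises from some task solutions, because the block of $A$ belonging to each task is invertible. \qed

\subsection{Proof of Proposition \ref{prop:length}}

We omit the subscript $t$. Differentiating $P=e^{t\Theta}AQ_t^{-1}A^\top e^{t\Theta}$ gives
\[
P'=(I-P)\Theta P+P\Theta(I-P).
\]
Since $P^2=P$, we obtain $P'_{ii}=2\sum_lP_{il}^2(\theta_i-\theta_l)$. Thus for any numbers $\psi_1,\dots,\psi_n$,
\begin{equation}\label{eq:flow}
\sum_i\psi_iP'_{ii}=2\sum_{i<l}P_{il}^2(\theta_l-\theta_i)(\psi_l-\psi_i).
\end{equation}
For $2\le j\le n$, let $\Pi_j$ project onto coordinates $j,\dots,n$, and put
\[
g_j=\theta_j-\theta_{j-1},\qquad m_j=\tr(\Pi_jP),\qquad v_j=\sum_{i<j\le l}P_{il}^2 .
\]
Taking $\psi_i=\mathbf 1\{i\ge j\}$ in (\ref{eq:flow}) proves the first claim, in the form
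\begin{equation}\label{eq:mono}
m_j'\ge2g_jv_j\ge0 .
\end{equation}

Next, $v_j=\tr(\Pi_jP)-\tr(\Pi_jP\Pi_jP)=\|(I-P)\Pi_jP\|_F^2$. Since $\Theta=\theta_1I+\sum_jg_j\Pi_j$,
\[
\|P'\|=\|(I-P)\Theta P\|\le\sum_jg_j\sqrt{v_j}.
\]
Let $x_1,\dots,x_n\in[0,1]$ be the eigenvalues of $\Pi_jP\Pi_j$. Then $m_j=\sum x_i$ and $v_j=\sum x_i(1-x_i)$ are the mean and variance of a sum $Z$ of independent Bernoulli variables. As $Z$ is an integer, $(Z-\lfloor m_j\rfloor)(Z-\lfloor m_j\rfloor-1)\ge0$. Taking expectations gives $v_j\ge\{m_j\}(1-\{m_j\})$, where braces denote the fractional part. So whenever $m_j$ is not an integer, (\ref{eq:mono}) yields
\[
g_j\sqrt{v_j}\le\frac{m_j'}{2\sqrt{\{m_j\}(1-\{m_j\})}} .
\]
The times at which $m_j$ is an integer form finitely many points and intervals. On the intervals $m_j'=0$, so $g_jv_j=0$ there.

Finally, $m_j$ stays between the integers $\max\{0,r-j+1\}$ and $\min\{r,n-j+1\}$, and $\int_0^1\frac{dx}{2\sqrt{x(1-x)}}=\frac\pi2$. Changing variables from $t$ to $m_j$ gives
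\[
\int\|P'\|\,dt\le\frac\pi2\sum_{j=2}^n\big(\min\{r,n-j+1\}-\max\{0,r-j+1\}\big)=\frac\pi2\,r(n-r).
\]
\qed

\subsection{Upper bounds in Theorems \ref{thm:iso} and \ref{thm:gen}}

Trivially $N_C\le K+1$. Call an interval $\mathcal I\subseteq[0,K]$ \emph{tame} if the angle in Proposition~\ref{prop:angle} satisfies $1/\cos^2\varphi\le C$ whenever $t\pm s\in\mathcal I$. Let $a,\dots,a'$ be the integers in a tame interval and let $t=\lfloor(a+a')/2\rfloor$. Then $w_t$ is $C$-good at $a,\dots,2t-a$, and $w_{a'}$ serves the only budget that may remain. Thus $N_C$ is at most twice the number of tame intervals needed to cover $[0,K]$. We give three covers.

\smallskip
\noindent\emph{By rotation.} An interval is tame if $\int_{\mathcal I}\|P_t'\|\,dt\le\sqrt{1-1/C}$, because this integral bounds $\sin\varphi$. By Proposition~\ref{prop:length}, the integral over $\R$ is at most $\frac\pi2d^2(T-1)$. If the covariances commute, use a common eigenbasis. After permuting rows, $P_t$ is block diagonal with $d$ rank-one blocks of size at most $T$, so the integral is at most $\frac\pi2d(T-1)$. For isotropic tasks the blocks are identical, so $\|P_t'\|$ and $\varphi$ are the same as for $d=1$. This proves (\ref{eq:explicit}).

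\smallskip
\noindent\emph{By determinants.} Let $f(t)=\log\det Q_t$. The smallest singular value of (\ref{eq:cos}) is at least the product of all of them. Hence
\[
\log(1/\cos^2\varphi)\le f(t+s)+f(t-s)-2f(t)=\int_0^{|s|}\big(f'(t+\sigma)-f'(t-\sigma)\big)\,d\sigma .
\]
The derivative $f'=2\tr(\Theta P_t)$ is nondecreasing by (\ref{eq:flow}), and it lies in $[2d\theta_1,2d\theta_n]$. Put $M=\lceil\sqrt{dH}\rceil$. Cut $[0,K]$ into at most $2M$ intervals, each of length at most $K/M$, on each of which $f'$ increases by at most $2d\ell/M$. On such an interval the last display is at most $d\ell K/M^2\le\log C$. So $N_C\le4\lceil\sqrt{dH}\rceil$. For isotropic tasks we may again take $d=1$.

\smallskip
\noindent\emph{By condition number.} The matrix $e^{2s\Theta}$ maps $V_{t-s}$ onto $V_{t+s}$ and has condition number at most $e^{2|s|\ell}$. So the cosine of the angle between any nonzero vector and its image is at least $e^{-2|s|\ell}$, and the same holds for $\cos\varphi$. Intervals of length $(\log C)/(2\ell)$ are therefore tame, and $N_C\le2\lceil2H\rceil$. \qed

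\subsection{Lower bound in Theorem \ref{thm:iso}}

Let $J=\lfloor\min\{T,K,\sqrt{H/12}\}\rfloor$. We may assume $J\ge2$. Put $a=\log(20C)\le6\log C$ and $k_0=\lfloor K/J\rfloor\ge K/(2J)$, and fix a unit vector $v$. For $i=1,\dots,J$, define
\[
1-\alpha\rho_i=(1-\alpha L)e^{ai/k_0},\qquad p_i\propto e^{-ai^2}/\rho_i,\qquad w_i^\ast=iv .
\]
Since $aJ/k_0\le2aJ^2/K\le\ell$, all $\rho_i$ lie in $[\beta,L]$. At the budget $jk_0$, where $1\le j\le J$, the risk is proportional to $\sum_ie^{-a(i-j)^2}\|w-iv\|^2$. At $w=jv$ this sum is at most $2\sum_{i\ge1}i^2e^{-ai^2}\le4e^{-a}$. So every $C$-good point has $\|w-jv\|^2\le4Ce^{-a}=1/5$. These $J$ balls are disjoint, which gives $N_C\ge J$. \qed

\subsection{Lower bound in Theorem \ref{thm:gen}}

We first build least-squares problems with unrestricted rows and rates, and then realize them by tasks. For a positive integer $D$, an \emph{$(r,n,D,h)$-problem} is a family
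\[
F_t(x)=\|e^{t\Theta}(Ax-b)\|^2,\qquad x\in\R^r,\ t\in\R,
\]
where $A\in\R^{n\times r}$ has rank $r$, $b$ is not in its range, and $\Theta$ is diagonal with $\|\Theta\|\le h/D$. The problem has \emph{$N$ phases at level $C$} if there are $N$ integer times in $[0,D]$ such that no $x$ is $C$-good for $F$ at two of them.

Phases are unaffected by an invertible affine change of $x$, or by multiplying $F_t$ by a positive function of $t$. So we may \emph{normalize} a problem to have $F_0(x)=1+\|x\|^2$. Then $A^\top A=I$ and
\begin{equation}\label{eq:normal}
e^{-2h|t|/D}(1+\|x\|^2)\le F_t(x)\le e^{2h|t|/D}(1+\|x\|^2).
\end{equation}

The first construction imposes $M$ equations, each during its own window of time. Within each window, $s$ shared variables take turns being the cheapest way to satisfy the equation.

\begin{lemma}\label{lem:base}
For integers $s,M\ge1$ and $C\ge2$, there is an $(s+M,\ s+2M,\ 2sM,\ 60s^2M\log C)$-problem with $sM$ phases at level $C$.
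\end{lemma}

\begin{proof}
Let $q=10\sqrt{2C}$, so that $20\le q\le C^5$. For $0\le a<M$ and $1\le j\le s$, let $c_{aj}=q^{-j^2-4saj}$. Define
\[
F_t(x,y)=\sum_{j=1}^sq^{-4jt}x_j^2+\sum_{a=0}^{M-1}\Big[q^{12s(t-2sa)}y_a^2+q^{-12s(t-2sa-s)}\Big(y_a+\sum_jc_{aj}x_j-1\Big)^2\Big].
\]
Here $\|\Theta\|=6s\log q$, so the problem has the stated parameters. The phases will be the times $t=2sa+u$ with $0\le a<M$ and $1\le u\le s$. At such a time,
\begin{equation}\label{eq:turn}
q^{-4jt}x_j^2=q^{-2u^2}\,q^{2(j-u)^2}(c_{aj}x_j)^2 .
\end{equation}

To bound the minimum, take $x_u=1/c_{au}$ and all other $x_j=0$. Take $y_i=0$ for $i\le a$, and $y_i=1-c_{iu}/c_{au}\in[0,1]$ for $i>a$. The first sum equals $q^{-2u^2}$, and bracket $a$ vanishes. For $i>a$, only the first term of bracket $i$ is nonzero, and it is at most $q^{-12s^2(i-a)}$. For $i<a$, only the second term is nonzero. Its residual lies in $[0,q^{4s^2(a-i)}]$ and its weight is at most $q^{-12s^2(a-i)}$. So each bracket $i\ne a$ is at most $q^{-4s^2|i-a|}\le q^{-2u^2}q^{-2|i-a|}$. Summing gives $\min F_t\le2q^{-2u^2}$.

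Now let $(x,y)$ be $C$-good at $t$. Every term of $F_t(x,y)$ is at most $(q/10)^2q^{-2u^2}$. By (\ref{eq:turn}), $|c_{aj}x_j|\le\frac q{10}q^{-(j-u)^2}$. Both weights in bracket $a$ are at least $1$, so $y_a$ and $y_a+\sum_jc_{aj}x_j-1$ have absolute value at most $\frac1{10}$. Therefore
\begin{equation}\label{eq:good}
|c_{au}x_u-1|\le\frac2{10}+\frac{2q}{10(q-1)}<\frac12,\qquad |c_{aj}x_j|\le\frac1{10}\quad(j\ne u).
\end{equation}
Suppose that the point is also $C$-good at a later phase $2sa'+u'$, so that $a'\ge a$. Applying (\ref{eq:good}) there gives
\[
c_{au'}x_{u'}=q^{4su'(a'-a)}c_{a'u'}x_{u'}\ge\tfrac12q^{4(a'-a)}.
\]
If $u'\ne u$, this contradicts the second bound in (\ref{eq:good}). If $u'=u$, then $a'>a$ and it contradicts the first.
\end{proof}

Next we run several copies of a problem one after another, using the same variables.

\begin{lemma}\label{lem:chain}
Suppose that an $(r,n,D,h)$-problem has $N$ phases at level $2C$, where $C\ge1$ and $h\ge\log(40C)$. Then for every integer $J\ge1$, some $(r,\ Jn,\ 3JD,\ 54J^2h)$-problem has $JN$ phases at level $C$.
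\end{lemma}

\begin{proof}
Normalize $F$, and fix $v\in\R^r$ with $\|v\|=3\sqrt{2C}e^{2h}$. Define
\[
\tilde F_t(x)=\sum_{a=0}^{J-1}e^{-6h(t/D-3a)^2}\,F_{t-3aD}(x-av).
\]
Multiplying by $e^{6ht^2/D^2}$ turns this into a problem in which the rates of copy $a$ are shifted by $18ha/D$. It has the stated parameters.

Let $t=(3a+\tau)D$ with $\tau\in[0,1]$, and compare summand $a+i$, for $i\ne0$, with summand $a$. The ratio of their Gaussian weights is $e^{-6h(9i^2-6i\tau)}\le e^{-18h|i|}$. By (\ref{eq:normal}),
\begin{align*}
F_{(\tau-3i)D}(x-av-iv)
&\le e^{8h|i|}\cdot2(1+i^2\|v\|^2)(1+\|x-av\|^2)\\
&\le e^{15h|i|}\,F_{\tau D}(x-av).
\end{align*}
The second step uses $2(1+i^2\|v\|^2)\le40Ci^2e^{4h}\le e^{5h|i|}$. As $\sum_{i\ne0}e^{-3h|i|}\le1$, the function $\tilde F_t$ lies between summand $a$ and twice that summand at every $x$.

Consequently, if $x$ is $C$-good for $\tilde F_t$, then $x-av$ is $2C$-good for $F_{\tau D}$. Comparing with the origin and using (\ref{eq:normal}) gives $\|x-av\|^2\le2Ce^{4h}=\|v\|^2/9$. This determines $a$ from $x$. Hence the original phases, shifted by $3aD$ for $a=0,\dots,J-1$, are $JN$ phases of $\tilde F$.
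\end{proof}

The rows belonging to a task must be orthogonal, and their weights are tied to their rates. The last lemma meets both requirements by adding coordinates, which one extra task holds near zero.

\begin{lemma}\label{lem:embed}
Suppose that an $(r,Jn,D,h)$-problem has $N$ phases at level $8C$, and that
\[
h\ge\log(J+1),\qquad d\ge r+n+1,\qquad K\ge2D,\qquad K\ell\ge32h .
\]
Then there are $J+1$ equally likely tasks and $N$ budgets in $\{0,\dots,K\}$ such that no point is $C$-good at two of these budgets. The covariances share the largest eigenvalue $L$ and share a smallest eigenvalue of at least $(\beta+L)/2$.
\end{lemma}

\begin{proof}
Shift time so that the phases lie in $[D,2D]$, absorbing $e^{-D\Theta}$ into $A$ and $b$. Then normalize. Split $(A,b)$ into $J$ blocks $(A_i,b_i)$ of $n$ rows each. Since $\|A_i\|\le1$, we may define
\[
B_i=(I-A_iA_i^\top)^{1/2},\qquad U_i=[\,A_i\ \ B_i\,]\in\R^{n\times(r+n)}.
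\]
The rows of $U_i$ are orthonormal. Let $B$ stack the $B_i$ vertically, so that $\|B\|^2\le J$.

Put $k_0=\lfloor K/(2D)\rfloor\ge K/(4D)$ and $\gamma=2h/D$. To each label $\theta\in[-\gamma,\gamma]$, assign the eigenvalue $\lambda(\theta)$ given by
\[
1-\alpha\lambda(\theta)=(1-\alpha L)e^{(\theta+\gamma)/k_0}.
\]
We have $2\gamma/k_0\le16h/K\le\ell/2$. So the right side is at most $\sqrt{(1-\alpha L)(1-\alpha\beta)}\le1-\alpha(\beta+L)/2$, and $(\beta+L)/2\le\lambda(\theta)\le L$.

Write $w=(x,y,z)\in\R^r\times\R^n\times\R^{d-r-n}$. We specify each task by labeling its eigenspaces.
\begin{itemize}
\item Task $0$ has solution $0$, label $-\gamma$ on the $x$-space, and label $\gamma$ on the $(y,z)$-space.
\item Task $i\ge1$ has solution $(U_i^\top b_i,0)$. The rows of $U_i$ are eigenvectors, labeled by the corresponding entries of $\Theta$. Their orthogonal complement in the $(x,y)$-space has label $-\gamma$. The $z$-space has label $\gamma$.
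\end{itemize}
Every task has extreme eigenvalues $\lambda(\gamma)$ and $\lambda(-\gamma)=L$.

At budget $k_0t$, an eigenvector with label $\theta$ has weight $\lambda(\theta)e^{2\theta t}$, up to a common factor. Since $L/2\le\lambda(\theta)\le L$, a positive multiple of $\E_{k_0t}$ lies between $\frac12\Phi_t$ and $\Phi_t$, where
\begin{align*}
\Phi_t(w)={}&\|e^{t\Theta}(Ax+By-b)\|^2+e^{2\gamma t}\big(\|y\|^2+(J+1)\|z\|^2\big)\\
&+e^{-2\gamma t}\Big(\|x\|^2+\sum_{i=1}^J\|(I-U_i^\top U_i)(x,y)\|^2\Big).
\end{align*}
For $t\ge D$, we have $e^{2(\gamma-h/D)t}\ge e^{2h}\ge J+1$. It follows that $\|e^{t\Theta}By\|^2\le e^{2\gamma t}\|y\|^2$, and hence $F_t(x)\le2\Phi_t(x,y,z)$. Together with (\ref{eq:normal}), it also gives
\[
\Phi_t(x,0,0)\le F_t(x)+(J+1)e^{-2\gamma t}\|x\|^2\le2F_t(x).
\]
So if $w$ is $C$-good at budget $k_0t$, then
\[
F_t(x)\le2\Phi_t(w)\le4C\min\Phi_t\le8C\min F_t .
\]
Multiplying the phases by $k_0$ gives the required budgets, and they are at most $2Dk_0\le K$.
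\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:gen} and of Corollary \ref{cor}]
For $d\le5$, the lower bound follows from Theorem~\ref{thm:iso}. Let $d\ge6$ and $d_0=\lfloor(d-1)/5\rfloor\ge d/10$. Apply Lemma~\ref{lem:base} at level $16C$, noting that $\log(16C)\le5\log C$, and then apply Lemma~\ref{lem:chain}. This gives an
\[
\big(s+M,\ J(s+2M),\ 6JsM,\ 16200\,J^2s^2M\log C\big)\text{-problem}
\]
with $JsM$ phases at level $8C$. By Lemma~\ref{lem:embed}, some environment of the required kind has $N_C\ge JsM$, provided that
\begin{equation}\label{eq:cond}
s,M\le d_0,\qquad J\le T-1,\qquad JsM\le K/12,\qquad J^2s^2M\le H_0:=2^{-19}H .
\end{equation}

Let $Y=\min\{K/12,\ H_0,\ \sqrt{d_0H_0},\ (T-1)d_0^2\}$, which has the order of the minimum in the theorem. If $Y<1$, the trivial bound $N_C\ge1$ suffices. Otherwise choose
\[
M=\min\{d_0,\lfloor Y\rfloor\},\qquad s=\min\{d_0,\lfloor Y/M\rfloor\},\qquad J=\lfloor Y/(sM)\rfloor .
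\]
Then $Y/2\le JsM\le Y$. If $M<d_0$, then $s=J=1$ and $M\le H_0$. If $M=d_0$, then $J^2s^2M\le Y^2/d_0\le H_0$. In this case, either $s<d_0$ and $J=1$, or $s=d_0$ and $J\le T-1$. So (\ref{eq:cond}) always holds, which proves the theorem.

For the corollary, take $\beta=(1-\eta)L$, $J=1$, $s=M=d_0$, and $K$ large enough for (\ref{eq:cond}).
\end{proof}

\section{Proof of Theorem \ref{thm:gain}}

\subsection{Upper bound}

We keep the notation from the proof of Proposition~\ref{prop:length}, and note that $2d\le n\le Td$. Let $u=u(t)$ be the unit vector in the direction of $e^{t\Theta}(Aw_0-b)$. Then $1/G_t=1-u^\top Pu$. Since $u'\perp u$,
\[
(u^\top Pu)'=(u')^\top(2P-I)u+\sum_jg_j\,u^\top S_ju,\qquad S_j=(I-P)\Pi_jP+P\Pi_j(I-P).
\]
The first term has absolute value at most $\|u'\|=\|(uu^\top)'\|$. By Proposition~\ref{prop:length} with $r=1$, this has integral at most $\pi n/2$.

For the sum, let $\psi_i=\big(\sum_{l\ge i}u_l^2\big)^{1/2}$ and $\psi_{n+1}=0$. Each $\psi_i$ is either identically zero or smooth and positive. Applying (\ref{eq:mono}) to the projector $uu^\top$ gives $(\psi_j^2)'\ge2g_j\psi_j^2(1-\psi_j^2)$. So every $\psi_j$ is nondecreasing in $t$, and
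\begin{equation}\label{eq:psi}
g_j\psi_j\le2\psi_j'\qquad\text{whenever }\psi_j^2\le\tfrac12 .
\end{equation}

Fix a time and an index $j\ge2$ with $\psi_j^2\le\frac12$. Let $\mathcal S=\{i:\psi_i>2\psi_j\}$, which is an initial segment of $\{1,\dots,j-1\}$. Let $v$ agree with $u$ on $\mathcal S$ and vanish elsewhere. Then $\|u-v\|\le2\psi_j$ and $\Pi_jv=0$. The latter gives $v^\top S_jv=-2\|\Pi_jPv\|^2$. Also $\|S_j\|=\|(I-P)(\Pi_j-\frac12I)P\|\le\frac12$. Hence
\[
|u^\top S_ju|\le2\|\Pi_jPv\|^2+2\psi_j .
\]
Since $u_i^2\le2\psi_i(\psi_i-\psi_{i+1})$, we have $\sum_{i\in\mathcal S}u_i^2/\psi_i\le2$. For $i\in\mathcal S$ and $l\ge j$, we have $\psi_i\le2(\psi_i-\psi_l)$. So the Cauchy--Schwarz inequality yields
\[
\|\Pi_jPv\|^2\le2\sum_{l\ge j}\sum_{i\in\mathcal S}P_{il}^2\psi_i\le4\sum_{i<j\le l}P_{il}^2(\psi_i-\psi_l).
\]
Multiply by $g_j$ and sum over these $j$. Using $\sum_{i<j\le l}g_j=\theta_l-\theta_i$ for fixed $i<l$, together with (\ref{eq:flow}) and (\ref{eq:psi}), we obtain
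\[
\sum_{j:\,\psi_j^2\le1/2}g_j|u^\top S_ju|\le-4\sum_i\psi_iP_{ii}'+4\sum_j\psi_j' .
\]
On any bounded interval, integration by parts gives
\[
-\int\sum_i\psi_iP_{ii}'\le d+\int\sum_i\psi_i'P_{ii}\le d+n,
\]
because $\psi_i,P_{ii}\in[0,1]$, $\psi_i'\ge0$ and $\tr P=d$. The indices with $\psi_j^2\le\frac12$ therefore contribute at most $4(d+n)+4n\le10n$ to the integral.

For the remaining indices, replace $(t,\Theta)$ by $(-t,-\Theta)$ and reverse the order of the coordinates. The same curves are now traversed backwards, with $\Pi_j$, $S_j$ and $\psi_j^2$ replaced by $I-\Pi_j$, $-S_j$ and $1-\psi_j^2$. So these indices also contribute at most $10n$. The total variation of $1/G_t$ over $\R$ is at most $(20+\pi/2)n\le22Td$. \qed

\subsection{Lower bound}

We use $\lfloor T/2\rfloor$ pairs of tasks with diagonal covariances. Index coordinate $l$ of pair $a$ by $\nu=(a-1)d+l$, and let $\chi_\nu$ be $1$ for odd $\nu$ and $0$ for even $\nu$. Fix $\lambda\in(\beta,L)$, a number $q>1$ and an integer $k_0\ge1$. Give each task of pair $a$ probability $p_a$, where $p_{a+1}/p_a=q^{-d(2ad+1)}$. In coordinate $l$, the two tasks have eigenvalues $\lambda_\nu^\pm$ and solution entries $\pm\Delta_\nu\lambda/\lambda_\nu^\pm$, where
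\[
\Big(\frac{1-\alpha\lambda_\nu^+}{1-\alpha\lambda}\Big)^{2k_0}=q^{2\nu},\qquad
\Big(\frac{1-\alpha\lambda_\nu^-}{1-\alpha\lambda}\Big)^{2k_0}=q^{2\nu-\chi_\nu},\qquad
\Delta_\nu^2=q^{-\nu^2}/p_a ,
\]
and $\lambda_\nu^\pm<1/\alpha$. The gradients of the two tasks in each pair cancel at the origin, so the NAL solution is $0$.

As $k_0\to\infty$, all eigenvalues tend to $\lambda$. For each fixed $t$, the quadratic $2\E_{k_0t}/\big(\lambda(1-\alpha\lambda)^{2k_0t}\big)$ converges coefficientwise to the strictly convex quadratic
\[
F_t(x)=\sum_{\nu=(a-1)d+l}\omega_\nu(t)\Big[(x_l-\Delta_\nu)^2+q^{-t\chi_\nu}(x_l+\Delta_\nu)^2\Big],\qquad\omega_\nu(t)=p_aq^{2\nu t}.
\]
Hence $G_{k_0t}\to F_t(0)/\min F_t$. The weights satisfy
\[
\omega_\nu(t)\Delta_\nu^2=q^{t^2-(t-\nu)^2},\qquad \omega_{\nu+d}(t)/\omega_\nu(t)=q^{d(2t-2ad-1)} .
\]
Now take $t=\nu$. The first identity gives $\omega_\mu\Delta_\mu^2\le q^{\nu^2-1}$ for every $\mu\ne\nu$. The second gives $\omega_\mu\le\omega_\nu/q$ for every $\mu\ne\nu$ in the same coordinate as $\nu$.

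If $\nu$ is even, summand $\nu$ is at least $2q^{\nu^2}$ everywhere, while $F_\nu(0)\le2q^{\nu^2}(1+N/q)$. So the limiting gain is at most $1+N/q$.

If $\nu$ is odd, then $F_\nu(0)\ge q^{\nu^2}$. At the point with $x_l=\Delta_\nu$ and all other coordinates zero, each of the $N$ summands is at most $4q^{\nu^2-1}$. So the limiting gain is at least $q/(4N)$.

Choose $q>\max\{1,4N/\delta\}$, then take $k_0$ large and set $k_\nu=\nu k_0$. \qed

\end{document}
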